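# Multi-Layer Transformer Gradients in Almost Linear Time: The Exact Depth Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Sha, Shi, Song and Zhou approximate the gradient of a multi-layer transformer on $n$ tokens in $n^{1+o(1)}$ time. How deep may the model be? Their theorem is stated for $n^{o(1)}$ layers, but its proof loses a factor $\mathrm{poly}(n)$ per layer and covers constant depth. We determine the threshold. For width $\Theta(\log n)$, logits bounded by $R=o(\log n)$ and token-wise maps with Lipschitz constant $\lambda$, it is

$$m^*=\frac{\log n\cdot\log(\log n/R)}{\log(\lambda R)}.$$

This is $\Theta(\log n\log\log n)$ for constant $R$ and $\lambda$. At depth $o(m^*)$, all gradients can be computed in almost linear time with super-polynomially small error. At depth $\omega(m^*)$, even constant error requires $n^{2-o(1)}$ time under the Orthogonal Vectors Hypothesis. The same threshold holds unconditionally for communication between machines that share the sequence. Finally, without masking, heads of dimension at most $\log n/(3\log m)$ make every depth $m=n^{o(1)}$ above $\log^{1+\eta}n$ tractable, for any fixed $\eta>0$. That bound on the head dimension is nearly optimal.

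## 1 Introduction

Training a language model on long inputs is expensive because each attention layer compares all pairs of tokens. For $n$ tokens, this takes quadratic time in both the forward and the backward pass.

Alman and Song approximated one attention layer [AS23] and its gradient [AS24] in almost linear time, for dimension $O(\log n)$ and entries $o(\sqrt{\log n})$. Liang, Sha, Shi, Song and Zhou [LSS+24] extended the method to multi-layer models with general losses. Their main theorem asserts time $n^{1+o(1)}$ and error $1/\mathrm{poly}(n)$ for $n^{o(1)}$ layers.

The induction behind that theorem (Lemma H.4 there) multiplies the error by $\mathrm{poly}(n)$ at each layer and absorbs this factor into $1/\mathrm{poly}(n)$. Such a step can be taken only a constant number of times. This paper finds the largest depth for which the conclusion is true.

### 1.1 Key background

**Definition 1.1 (Attention).** Let $Q,K,V\in\mathbb R^{n\times d_h}$ and let $R\ge1$ be an integer. With $\exp$ applied entrywise, put

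$$A:=\exp(RQK^\top/d_h),\qquad f:=\mathrm{diag}(A\mathbf 1)^{-1}A,\qquad \mathsf{Attn}(Q,K,V):=fV.$$

Under a causal mask, the entries of $A$ above the diagonal are set to zero.

Queries and keys will have entries in $[-1,1]$, so $R$ bounds the logits. An entry bound $B$ in [AS23] corresponds to $R=B^2$. The bounded-entry regime, which [LSS+24] enters through its Lemma C.13, is $R=o(\log n)$.

**Definition 1.2 (Multi-layer transformer).** Layer $i\in[m]$ has weights $\theta_i$ and two maps $\psi_i,g_i$. These act on each row separately and may depend on $\theta_i$ and on the row index. On input $T\in\mathbb R^{n\times d}$, the map $\psi_i$ produces $Q,K,V$ for each of at most $d/d_h$ heads. If $Y$ concatenates the outputs of the heads, the layer returns $\Phi_i(T):=g_i(T,Y)\in\mathbb R^{n\times d}$. The hidden states are $T_0:=X$ and $T_i:=\Phi_i(T_{i-1})$.

### 1.2 Our contributions

Let $\lambda\ge4$ bound the entries of $V$ and the $\ell_\infty$ Lipschitz constants of the row-wise maps. For $R=o(\log n)$, define

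$$\Lambda:=\log\frac{\log n}{R}\to\infty,\qquad m^*:=\frac{\Lambda\log n}{\log(\lambda R)}.$$

**Theorem 1.3 (Main result, informal version of Theorem 4.2).** Let $d=\Theta(\log n)$ and $R=o(\log n)$.

- If $m=o(m^*)$, all gradients can be approximated within $n^{-\omega(1)}$ in $n^{1+o(1)}$ time.
- If $m=\omega(m^*)$, approximating one gradient entry within $1/4$ requires $n^{2-o(1)}$ time under the Orthogonal Vectors Hypothesis.
- Unconditionally, two machines holding half of the tokens each need $n^{o(1)}$ bits of communication in the first case and $n^{1-o(1)}$ bits in the second.

| Logit bound $R$ | Lipschitz bound $\lambda$ | Order of $m^*$ |
|---|---|---|
| $O(1)$ | $O(1)$ | $\log n\cdot\log\log n$ |
| $\log^\alpha n$, $0<\alpha<1$ | $\mathrm{polylog}(n)$ | $\log n$ |
| $O(1)$ | $n^{\Theta(1)}$ | $\log\log n$ |

Three further results complete the picture.

- **Stable models of any depth.** The cost depends on the actual Jacobians between layers. Each layer takes almost linear time whenever their norms are $n^{o(\Lambda)}$ (Theorem 4.1).
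- **Narrow heads.** For $\log^{1+\eta}n\le m\le n^{o(1)}$, unmasked heads with $d_h\le\log n/(3\log m)$ allow time $n\cdot\mathrm{poly}(m,d)$ with no stability assumption. For $d_h\ge\log n/(\log m)^{1-\eta}$, the problem is hard again (Theorem 4.3).
- **Hardness of the backward pass alone.** In our hard instances, every hidden state equals the input and every back-propagated gradient has $\ell_1$ norm at most $5$.

## 2 Related Work

**Attention acceleration.** The algorithms of [AS23, AS24, LSS+24] rest on polynomial approximation of the exponential [AA22]. Cao et al. [CHL+24] treat the gradient of one RoPE layer. Schröder and Mackey [SM26] obtain super-polynomial accuracy for one forward layer. Gupta et al. [GHS+25] handle large entries in constant dimension in $\widetilde O(n^{2-1/d})$ time, also for gradients, and Huang and Chen [HC26] improve the bounds for attention in fixed dimension. Apart from [LSS+24], these results concern a single layer.

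**Hardness of attention.** In logarithmic dimension, known lower bounds for one layer at inverse-polynomial or constant error use logits of size $\Omega(\log n)$ [AS23, GHS+25, HAP+26]. Saha, Xu, Ye and Yu [SXYY26] show that many heads and layers cannot be amortized. Their logits are large enough to simulate hard attention. In our setting, each layer is easy and the hardness comes from composing them.

Many earlier bounds were stated under SETH, whose refutation was announced in October 2026 (see [Gas26]). The Orthogonal Vectors Hypothesis remains open (see [Chu26]). We give an explicit reduction from it, together with a communication bound that needs no hypothesis. Communication arguments for attention appear in [SHT23, CFI+26].

**Borrowed tools.** Expressing a layer's gradient through products with the attention matrix follows [AS24, LSS+24, GHS+25]. Lemma A.3 applies the multimodular method of Kedlaya and Umans [KU11]. Detecting pairs by interpolating high-precision kernel sums goes back to [ACSS20]. Lemma D.1 is a blockwise version of the dimension reductions of Williams [Wil18] and Chen [Che20]. Linearizing around an exact trajectory and iterative refinement are standard in numerical analysis.

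**Roadmap.** Section 3 fixes the model and Section 4 states the theorems. Section 5 explains the ideas, Section 6 lists extensions, and Section 7 concludes. Full proofs are in the appendix.

## 3 Preliminary

**Notations.** Logarithms are binary. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are entrywise. For a linear map $J$, we write $\|J\|$ for its $\ell_\infty\to\ell_\infty$ norm, which equals the $\ell_1\to\ell_1$ norm of $J^\top$. Algorithms run on a word RAM with $O(\log n)$-bit words and pay for longer numbers. The integers $d,d_h,m,R,\lambda$ are functions of $n$ computable in $O(n)$ time.

### 3.1 Loss function and assumptions

The loss is $L:=\sum_{j=1}^n\ell_j(T_m(j,*))$, and $G_i:=\partial L/\partial T_i$. To *approximate the gradient within $\epsilon$* is to output $G_0$ and all $\partial L/\partial\theta_i$ with entrywise error at most $\epsilon$.

**Assumption 3.1.** Throughout, the following hold for a fixed, sufficiently large constant $c_0$.

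- We have $d,m,R\le n^{c_0}$, and each $\theta_i$ has at most $(2d)^{c_0}$ entries. The entries of $X$ and $\theta_i$ are rationals with at most $c_0\log n$ bits.
- In the exact forward pass, all queries and keys have entries in $[-1,1]$.
- Within $\ell_\infty$ distance $n^{-c_0}$ of their arguments (rows and weights) in that pass, the maps $\psi_i,g_i,\ell_j$ are twice continuously differentiable. There, their values and first and second partial derivatives are at most $n^{c_0}$ in absolute value.
- On these neighborhoods, given subroutines evaluate the maps and their first derivatives within $2^{-b}$ in $\mathrm{poly}(d,b)$ time per row, for any $b\ge\log n$.

**Definition 3.2 ($\lambda$-bounded model).** A model is *$\lambda$-bounded* if, in the exact forward pass, every $V$ satisfies $\|V\|_\infty\le\lambda$ and the Jacobians of $\psi_i,g_i$ with respect to their input rows have norm at most $\lambda$.

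By Assumption 3.1, every model is $n^{O(1)}$-bounded.

**Definition 3.3 (Amplification).** Let $J_i$ be the Jacobian of $T\mapsto\Phi_i(T)$ at $T_{i-1}$. The *amplification* is $\max_{0\le i\le j\le m}\|J_j\cdots J_{i+1}\|$, where an empty product is the identity.

Our lower bounds use the architecture of [LSS+24] with residual connections and the identity activation.

**Definition 3.4 (Plain model).** A *plain* model has one unmasked head with $d_h=d$, a linear loss, and

$$\psi_i(T)=(TW_{Q_i},TW_{K_i},TW_{V_i}),\qquad g_i(T,Y)=(T+Y)W_{g_i}.$$

In addition, it satisfies $T_i=X\in[-1,1]^{n\times d}$ and $\|G_i\|_1\le5$ for every $i$.

### 3.2 Closed forms of gradient components

A bar denotes the gradient of a scalar with respect to a variable. For one head $Y=fV$, differentiating the softmax gives the gradient $P$ with respect to the logits:

$$P_{jl}=f_{jl}\langle\bar Y_{j,*},\,V_{l,*}-Y_{j,*}\rangle.$$

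With $c_j:=\langle\bar Y_{j,*},Y_{j,*}\rangle$, we therefore have

$$
\begin{gathered}
P=\sum_{a=1}^{d_h}\mathrm{diag}(\bar Y_{*,a})\,f\,\mathrm{diag}(V_{*,a})-\mathrm{diag}(c)f,\\
\bar Q=\frac R{d_h}PK,\qquad \bar K=\frac R{d_h}P^\top Q,\qquad \bar V=f^\top\bar Y.
\end{gathered}\tag{1}
$$

### 3.3 Hard problems

Orthogonal Vectors (OV) asks whether two lists of $n$ vectors in $\{0,1\}^D$ contain an orthogonal pair, one vector from each list. The *OV Hypothesis* says that for every $\delta>0$ there is a $c$ such that no randomized $O(n^{2-\delta})$-time algorithm solves OV with $D=c\log n$.

In the *split-sequence problem*, $n$ is even. Alice holds the first $n/2$ rows of $X$ and Bob holds the rest. Both know the model. Bob must approximate the weight gradients with probability at least $2/3$, and the cost is the number of bits exchanged.

**Fact 3.5 ([KS92, Raz92]).** Deciding with probability $2/3$ whether two subsets of $[N]$, one held by each party, intersect requires $\Omega(N)$ bits of communication.

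## 4 Main Results

### 4.1 Fast computing at any depth

**Theorem 4.1.** Let $\kappa$ be a given upper bound on the amplification, let $\epsilon\in(0,1)$, and suppose $\beta:=R+\log(n\kappa/\epsilon)\le n$. Algorithm 1 is deterministic and approximates the gradient within $\epsilon$.

- **Part 1.** If $d_h=O(\log n)$, $R=o(\log n)$ and $\beta=o(\Lambda\log n)$, it takes $m\,n^{1+o(1)}\mathrm{poly}(d)$ time, with or without a causal mask.
- **Part 2.** If there is no mask and $d_h\le(1-\eta)\log n/\log\beta$ for a fixed $\eta>0$, it takes $mn\cdot\mathrm{poly}(d,\beta)$ time.

In the algorithm, $D\Phi_i$ is the derivative with respect to both the input and the weights, and $M=n^{O(1)}$ comes from Lemma B.1. Each "$\approx$" is computed by that lemma, with $\ell_1$ error at most $2^{-b}$.

> **Algorithm 1 (Multi-layer gradient approximation).**
> 1. Set $U:=4(m+1)\kappa M$ and $b:=\lceil R+\log(nU^5/\epsilon)\rceil$. Round $X$ to multiples of $2^{-b}$ to get $\widetilde T_0$.
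> 2. For $i=1,\dots,m$, compute $\widetilde T_i\approx\Phi_i(\widetilde T_{i-1})$.
> 3. Compute $\widetilde G_m\approx\nabla L(\widetilde T_m)$.
> 4. For $i=m,\dots,1$, compute $(\widetilde G_{i-1},\widetilde g_{\theta_i})\approx D\Phi_i(\widetilde T_{i-1})^\top\widetilde G_i$.
> 5. Return $\widetilde G_0$ and all $\widetilde g_{\theta_i}$.

*Proof.* Lemma B.2 gives the error bound. Since $b=\Theta(\beta)$, Lemma B.1 reduces the computation to $m\cdot\mathrm{poly}(d)$ products with $A$ or $A^\top$ at precision $\Theta(\beta)$, plus $mn\cdot\mathrm{poly}(d,\beta)$ time. Use Lemma A.2 for Part 1. For Part 2, use Lemma A.3 with $\eta/2$ in place of $\eta$. ∎

### 4.2 The depth threshold

**Theorem 4.2 (Main result, formal version of Theorem 1.3).** Let $d=\Theta(\log n)$, $1\le R=o(\log n)$, $4\le\lambda\le n^{O(1)}$ and $m\le n^{o(1)}$. Consider $\lambda$-bounded models with $m$ layers.

- **Part 1: algorithm.** Suppose $m=o(m^*)$ and $\log(1/\epsilon)=o(\Lambda\log n)$. Then the gradient can be approximated within $\epsilon$ in deterministic time $n^{1+o(1)}$, and the split-sequence problem costs $n^{o(1)}$ bits. Causal masks are allowed.
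- **Part 2: time lower bound.** Suppose $m=\omega(m^*)$ and a randomized algorithm approximates the weight gradients within $1/4$ in $O(n^\rho)$ time, where $\rho\ge1$. Then, for all constants $c,\delta>0$, OV in dimension $c\log n$ can be solved in $O(n^{\rho+\delta})$ time. The OV Hypothesis therefore forces $\rho\ge2$.
- **Part 3: unconditional lower bound.** With error $1/4$, the split-sequence problem costs at least $n/\mathrm{polylog}(n)$ bits if $m=\omega(m^*)$, and $n^{\Omega(1)}$ bits if $m=\Omega(m^*)$.

Parts 2 and 3 hold for a single gradient entry of a plain model.

*Proof.* By Lemma B.3, we may take $\kappa=(5R\lambda^3)^m$. In Part 1, this gives $\log\kappa=O(m\log(\lambda R))=o(\Lambda\log n)$. Also $R+\log n=o(\Lambda\log n)$, so Part 1 of Theorem 4.1 applies.

For the protocol, each party runs Algorithm 1 on its own rows. Rows interact only in products with $A$ or $A^\top$ and in the sums that form the weight gradients. There are $\mathrm{polylog}(n)$ such operations. Each product costs $n^{o(1)}$ bits by Lemma A.2, and each sum costs $\mathrm{polylog}(n)$ bits.

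Parts 2 and 3 are proved in Appendix D. ∎

### 4.3 Fast computing for deep models with narrow heads

**Theorem 4.3.** Fix $\eta\in(0,1)$, let $\log^{1+\eta}n\le m\le n^{o(1)}$, and consider unmasked models.

- **Part 1.** If $d_h\le\log n/(3\log m)$ and $R\le m$, the gradient can be approximated within $2^{-m}$ in $n\cdot\mathrm{poly}(m,d)$ time.
- **Part 2.** If $\log n/(\log m)^{1-\eta}\le d_h=d\le O(\log n)$, the reduction from OV in Part 2 of Theorem 4.2 holds at depth $m$. It holds already for plain models with $R=1$ and $\lambda=4$.

*Proof.* Lemma B.3 with $\lambda=n^{O(1)}$ gives $\beta=O(m\log n)=O(m^2)$. Hence $d_h\le\frac34\log n/\log\beta$ for large $n$, and Part 2 of Theorem 4.1 gives Part 1. Part 2 is proved in Appendix D. ∎

For polylogarithmic depth and width, Part 1 takes $n\cdot\mathrm{polylog}(n)$ time and allows heads of dimension $\Theta(\log n/\log\log n)$.

### 4.4 Beyond the previous work

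Compared with [LSS+24], there are four differences.

1. The proved depth rises from a constant to $o(m^*)$, and to any $n^{o(1)}$ for stable models or narrow heads.
2. The error may be super-polynomially small, and it accounts for approximating the forward pass.
3. With narrow heads and polylogarithmic depth and width, the factor $n^{o(1)}$ becomes polylogarithmic, even for logits larger than $\log n$.
4. The depth range is optimal. The statement for all $m=n^{o(1)}$ would put OV in almost linear time in every dimension $O(\log n)$, even if the exact hidden states were supplied for free.

By Part 3 of Theorem 4.2, that statement is also unconditionally out of reach for algorithms whose tokens interact only through $n^{o(1)}$ sums of $n^{o(1)}$-bit numbers, as in the polynomial method.

## 5 Technical Overview

### 5.1 Products with the attention matrix

By Eq. (1), it suffices to multiply vectors by $A$ and $A^\top$. A Taylor polynomial of degree $r$ gives about $r\log(r/R)$ bits of accuracy. It has $n^{o(1)}$ monomials when $r=o(\log n)$, so almost linear time buys $o(\Lambda\log n)$ bits.

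For narrow heads, we instead work modulo small primes $p$. There are then only $p^{d_h}$ distinct queries, and one table serves all tokens.

### 5.2 Error propagation analysis

We compare the computed trajectory with the exact one. An error made at one layer reaches another through a product of exact Jacobians, so about $\log\kappa$ extra bits suffice. Each layer adds $O(\log(\lambda R))$ to $\log\kappa$. Dividing the available $\Lambda\log n$ bits by this cost gives $m^*$.

### 5.3 Back-propagation as an amplifier

To show that these bits are needed, we build layers that fix $X$ but perform useful linear operations in the backward pass. The top layers compute an average $F$ of attention weights. The next layers subtract a known estimate of $F$. Each lower layer multiplies the difference by $\Theta(\lambda R)$.

A constant-error gradient then reveals one more bit of $F$. Because the estimate is subtracted before amplification, all back-propagated gradients stay bounded. At depth $\omega(m^*)$, repeated queries recover enough bits to detect an orthogonal pair by interpolation.

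## 6 Extensions

**Multi-head attention and residual connections.** Definition 1.2 includes both. It also includes MLPs, layer normalization and the usual rotary embeddings, subject to Assumption 3.1. The proof of Part 1 of Theorem 4.2 needs only $d_h=O(\log n)$, so the total width may be $n^{o(1)}$.

**Non-smooth activations.** Smoothness is required only near the exact forward pass. ReLU is therefore allowed when all pre-activations are at least $1/\mathrm{poly}(n)$ from zero.

**Scaled residual branches.** If $\|J_i\|\le1+O(\log n)/m$ for all $i$, the amplification is $n^{O(1)}$. Part 1 of Theorem 4.1 then applies at every polynomial depth.

**Prompt tuning.** Algorithm 1 returns $\partial L/\partial X$, so its guarantees cover soft prompts.

## 7 Conclusion

At logarithmic width, almost linear time gradient computation extends to depth $o(m^*)$ and, under the OV Hypothesis, not to depth $\omega(m^*)$. For communication, the threshold is unconditional. We have not determined the time complexity inside the window $m=\Theta(m^*)$, and the algorithm for narrow heads does not cover causal masks. The results are asymptotic and make no claim about practical speed.

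# Appendix

**Roadmap.** Appendix A gives two algorithms for products with $A$, and Appendix B analyzes Algorithm 1. Appendix C constructs the hard models, and Appendix D derives the lower bounds.

## A Fast Computation for Kernel Products

Let $b$ be an integer with $R+\log n\le b\le O(n)$. A *kernel product at precision $b$* receives $Q,K\in[-2,2]^{n\times d_h}$ and $w\in[-2^b,2^b]^n$, whose entries are multiples of $2^{-b}$. It must return $Aw$ or $A^\top w$ within $2^{-b}$. Transposition exchanges $Q$ with $K$ and reverses the mask, so it suffices to treat $Aw$. In this appendix, $d_h=O(\log n)$.

### A.1 Reduction to integers

**Lemma A.1.** Let $r$ be the least positive integer with $r\log(r/(11R))\ge10b$. Then $r\le22b$. A kernel product reduces, with $\mathrm{poly}(b)$ work per row, to computing exactly

$$y_j=\sum_l\pi(\langle q_j,k_l\rangle)\,w_l\qquad(j\in[n]).\tag{2}$$

Here $\pi$ is a polynomial of degree less than $r$, and all coefficients and entries are integers with $\mathrm{poly}(b)$ bits. Under a mask, the sum runs over $l\le j$.

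*Proof.* The value $r=22b\ge22R$ satisfies the inequality. Every logit lies in $[-4R,4R]$. On this interval, the Taylor polynomial of $\exp$ of degree $r-1$ has error at most

$$e^{4R}\frac{(4R)^r}{r!}\le2^{6b}\Big(\frac{11R}{r}\Big)^r\le2^{-4b}.$$

The first step uses $R\le b$ and $r!\ge(r/e)^r$, and the second uses the choice of $r$. The error in $Aw$ is thus at most $n2^b2^{-4b}\le2^{-2b}$, which leaves room for a final rounding. Scaling $Q,K,w$ by $2^b$ and clearing the denominators of the coefficients gives Eq. (2). ∎

### A.2 Logarithmic head dimension

The next lemma is the polynomial method of [AS23], with the precision made explicit.

**Lemma A.2.** Suppose $R=o(\log n)$ and $b=o(\Lambda\log n)$. A kernel product, masked or not, takes $n^{1+o(1)}$ time. If the two halves of the rows are held by different parties, it takes $n^{o(1)}$ bits of communication.

*Proof.* Fix $\alpha>0$. For large $n$, we have $\alpha\log n\cdot(\Lambda+\log(\alpha/11))\ge10b$, so $r\le\lceil\alpha\log n\rceil$. Hence $r=o(\log n)$.

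By the multinomial theorem, $\pi(\langle q,k\rangle)=\sum_{|\nu|<r}c_\nu q^\nu k^\nu$ with explicit integers $c_\nu$. The number of terms is at most

$$\binom{d_h+r}{r}\le\big(e(1+d_h/r)\big)^r=n^{o(1)}.$$

For each $\nu$, compute $\sum_lk_l^\nu w_l$, or all its prefix sums under a mask, and then assemble Eq. (2). Two parties need only exchange their totals for each $\nu$. All numbers have $\mathrm{polylog}(n)$ bits. ∎

### A.3 Narrow heads

**Lemma A.3.** Suppose $d_h\le(1-\eta)\log n/\log b$ for a fixed $\eta>0$. An unmasked kernel product takes $n\cdot\mathrm{poly}(b)$ time.

*Proof.* We use the Chinese remainder theorem and Chebyshev's bound that the primes up to $x$ have product $2^{\Omega(x)}$.

**Step 1: reduce to small primes.** In Eq. (2), $|y_j|\le2^{\mathrm{poly}(b)}$. It therefore suffices to find $y$ modulo each prime $p'\le\mathrm{poly}(b)$. Fix $p'$ and replace every coefficient and entry by its residue in $[0,p')$. The new integer sums are congruent to the old ones, are nonnegative, and are at most

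$$n\,r\,p'^2(d_hp'^2)^r=2^{O(b\log b)}.$$

They are determined by their residues modulo the primes $p=O(b\log b)$.

**Step 2: tabulate modulo $p$.** For $0\le t\le d_h$, $x\in\mathbb F_p^{d_h}$ and $z\in\mathbb F_p$, let $E_t(x,z)$ be the sum of $w_l$ over those $l$ that satisfy

$$\sum_{a\le t}x_ak_{l,a}=z\qquad\text{and}\qquad k_{l,a}=x_a\ \text{ for all }a>t.$$

One pass over the keys computes $E_0$. Splitting according to the value $u$ of $k_{l,t}$ gives

$$E_t(x,z)=\sum_{u\in\mathbb F_p}E_{t-1}\big((x_1,\dots,x_{t-1},u,x_{t+1},\dots,x_{d_h}),\,z-x_tu\big).$$

The $j$-th required residue is $\sum_z\pi(z)E_{d_h}(q_j,z)$.

**Step 3: running time.** Each pair $(p',p)$ costs $(n+p^{d_h})\,\mathrm{poly}(b)$ time, and there are $\mathrm{poly}(b)$ pairs. Since $b\ge\log n\to\infty$, we have $p^{d_h}\le b^{(1+o(1))d_h}\le n$ for large $n$. ∎

## B Gradient Approximation for the Entire Model

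### B.1 A single layer

**Lemma B.1.** There is an $M=n^{O(1)}$, with exponent depending only on $c_0$, for which the following hold on the ball $\|T-T_{i-1}\|_\infty\le1/M$.

- **Part 1.** We have $\|D\Phi_i(T)\|\le M$ and $\|D\Phi_i(T)-D\Phi_i(T')\|\le M\|T-T'\|_\infty$.
- **Part 2.** Let $b\ge R+\log n$ and $\|G\|_1\le2^b$. We can compute $\Phi_i(T)$ and $D\Phi_i(T)^\top G$ with $\ell_1$ error at most $2^{-b}$. This takes $\mathrm{poly}(d)$ kernel products at precision $\Theta(b)$ and $n\cdot\mathrm{poly}(d,b)$ further time.

The same statements hold for $L$ near $T_m$.

*Proof of Part 1.* The first and second partial derivatives of the softmax are bounded by absolute constants. By Assumption 3.1 and the chain rule, every intermediate quantity in the layer has first and second derivatives of size $n^{O(1)}$, as long as $\psi_i$ and $g_i$ are evaluated inside their neighborhoods.

Choose $M$ so large that, on the ball, their arguments move by at most $n^{-c_0}/2$ and the entries of $Q,K$ stay in $[-3/2,3/2]$. Enlarging $M$ by a polynomial factor gives both bounds.

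*Proof of Part 2.* Evaluate $\psi_i$, then $A\mathbf 1$ and $AV$ for each head, then $g_i$. For the backward step, apply the transposed derivative of $g_i$, then Eq. (1), then the transposed derivative of $\psi_i$. The expression for $P$ in Eq. (1) shows that $O(d_h^2)$ kernel products per head suffice. No $n\times n$ matrix is formed.

This computation has a constant number of stages. Each stage does one of the following:

- evaluates row-wise maps or their derivatives;
- applies kernel products;
- forms sums of products of constantly many factors;
- inverts the entries of $A\mathbf 1$, which are at least $e^{-4R}$.

Within distance $2^{-O(b)}$ of its exact input, each stage therefore has values and Lipschitz constant at most $2^{O(b)}$. Round the inputs and run every stage at precision $Cb$. The total $\ell_1$ error is $2^{O(b)-Cb}$, which is at most $2^{-b}$ for a large constant $C$. The statements about $L$ follow directly from Assumption 3.1. ∎

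### B.2 Error propagation

**Lemma B.2.** Algorithm 1 approximates the gradient within $\epsilon$.

*Proof.* Put $\delta:=2^{-b}\le\epsilon U^{-5}$, and note that $M\le U/8$.

**Forward pass.** Let $\Delta_i:=\widetilde T_i-T_i$. We show by induction that $\|\Delta_i\|_\infty\le U\delta$. Since $U\delta\le1/M$, this keeps every computed state inside the ball of Lemma B.1.

Define $\xi_0:=\Delta_0$ and $\xi_i:=\Delta_i-J_i\Delta_{i-1}$. Then $\|\xi_0\|_\infty\le\delta$. For $i\ge1$, Lemma B.1, Taylor's theorem and the induction hypothesis give

$$\|\xi_i\|_\infty\le\delta+M(U\delta)^2\le2\delta.$$

Unrolling yields $\Delta_i=\sum_{j\le i}J_i\cdots J_{j+1}\xi_j$. Thus $\|\Delta_i\|_\infty\le2(m+1)\kappa\delta\le U\delta$.

**Backward pass.** We have $G_i=(J_m\cdots J_{i+1})^\top G_m$, so $\|G_i\|_1\le\kappa M$. We show by downward induction that $\|\widetilde G_i-G_i\|_1\le U^4\delta$. This also gives $\|\widetilde G_i\|_1\le\kappa M+1\le U\le2^b$.

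Define $\xi'_m:=\widetilde G_m-G_m$ and $\xi'_{i-1}:=\widetilde G_{i-1}-J_i^\top\widetilde G_i$. Every derivative is evaluated within $U\delta$ of the exact state. By Lemma B.1 and the induction hypothesis, each $\xi'_j$ with $j\ge i$ satisfies

$$\|\xi'_j\|_1\le\delta+M\cdot U\delta\cdot U\le U^3\delta.$$

Unrolling yields $\widetilde G_i-G_i=\sum_{j\ge i}(J_j\cdots J_{i+1})^\top\xi'_j$. Its $\ell_1$ norm is at most $(m+1)\kappa U^3\delta\le U^4\delta$.

**Weight gradients.** The error in $\widetilde g_{\theta_i}$ comes from the evaluation, the perturbed state and the perturbed $G_i$. It is at most

$$\delta+MU^2\delta+MU^4\delta\le U^5\delta\le\epsilon.\qquad∎$$

### B.3 Worst-case amplification

**Lemma B.3.** In a $\lambda$-bounded model, $\|J_i\|\le5R\lambda^3$.

*Proof.* Differentiate along a direction of $\ell_\infty$ norm $1$. The entries of $\dot Q,\dot K,\dot V$ are at most $\lambda$ in absolute value. Each logit $s_{jl}$ therefore has $|\dot s_{jl}|\le2R\lambda$.

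Since $\dot f_{jl}=f_{jl}(\dot s_{jl}-\sum_{l'}f_{jl'}\dot s_{jl'})$, each row of $\dot f$ has $\ell_1$ norm at most $4R\lambda$. Hence $\|\dot Y\|_\infty\le4R\lambda^2+\lambda\le5R\lambda^2$. The map $g_i$ contributes one more factor $\lambda$. ∎

## C Back-Propagation as an Amplifier

A *gradient query* asks for one entry of a weight gradient within $1/4$. The model must be plain and $\lambda$-bounded, with parameters $n,d,m,R$. In this appendix, $n$ is even, $\lambda\ge4$, $\lambda R\le n^{O(1)}$, and $C$ is a sufficiently large constant.

### C.1 Depth buys precision

**Lemma C.1.** Suppose that:

- $x,y\in[-1,1]^{n\times k}$ have $O(\log n)$-bit entries, $\mathsf{flag}\in\{0,1\}^n$, and $d\ge2k+6$;
- $f$ is $\exp(Rxy^\top/d)$ with its rows normalized to sum to one, and $F:=\frac1n\mathbf 1^\top f\,\mathsf{flag}\in[0,1]$;
- $S$ is a positive integer and $m\ge C(1+S/\log(\lambda R))$.

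Then $S$ adaptive gradient queries determine $F$ within $2^{-S}$. In each query, row $p$ of $X$ depends only on $p$ and row $p$ of $x,y,\mathsf{flag}$. The weights depend only on the parameters and the earlier answers.

*Proof.* At stage $s=0,\dots,S-1$, we hold an estimate $\widehat F\in[0,1)$. It is a multiple of $2^{-s-1}$ and satisfies $|F-\widehat F|\le2^{-s}$. Initially $\widehat F=0$. We build a model in which one gradient entry equals $2^s(F-\widehat F)$.

**Step 1: the input.** The *data columns* of $X$ are $x$, $y$, $\mathsf{flag}$, the all-ones column $\mathsf{one}$, and the column $\mathsf{sign}$ with entries $(-1)^p$. Three *work columns* $\mathsf{sig},\mathsf{unit},\mathsf{out}$ are zero, as are any unused columns. Put $\chi:=\mathsf{sign}/n$, so that

$$\|\chi\|_1=1,\qquad\langle\chi,\mathsf{sign}\rangle=1,\qquad\langle\chi,\mathbf 1\rangle=0.$$

**Step 2: the layers.** In every layer, only column $\mathsf{out}$ of $W_V$ can be nonzero. The matrix $W_g$ sets $\mathsf{out}$ to zero, performs the assignment listed below, and copies every other column. Assignments read from $T+Y$. Unspecified matrices $W_Q,W_K,W_V$ are zero.

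A barred name is the corresponding column of the current $G_i$. The backward rules describe the passage from $G_i$ to $G_{i-1}$. They leave $\overline{\mathsf{sig}}$ and $\overline{\mathsf{unit}}$ unchanged unless stated otherwise.

*Kernel layer.* Take $Q=(x,0)$, $K=(y,0)$ and $V_{*,\mathsf{out}}=\mathsf{sig}$. Assign $\mathsf{sig}\leftarrow\mathsf{out}$. At $X$ we have $V=0$, so $Y=0$ and $P=0$ in Eq. (1). The backward rule is

$$\overline{\mathsf{sig}}\leftarrow f^\top\overline{\mathsf{sig}}.\tag{3}$$

*Correlation layer $(\mathsf z,\mathsf a,\gamma)$.* Here $\mathsf z\in\{\mathsf{sig},\mathsf{unit}\}$, $\mathsf a$ is a data column, and $1\le\gamma\le\lambda R/2$. Take $Q=\mathsf a\mathbf 1_d^\top$, $K=\mathsf z\mathbf 1_d^\top$ and $V_{*,\mathsf{out}}=\mathsf{sign}$. Assign $\mathsf z\leftarrow(\gamma/R)\,\mathsf{out}$.

At $X$ we have $K=0$, so attention is uniform and $Y=0$. Since $\bar Y_{*,\mathsf{out}}=(\gamma/R)\bar{\mathsf z}$, Eq. (1) gives

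$$P=\frac\gamma R\,\bar{\mathsf z}\chi^\top,\qquad\bar Q=0,\qquad\bar K=\frac\gamma d\langle\bar{\mathsf z},\mathsf a\rangle\,\chi\mathbf 1_d^\top.$$

Summing the columns of $\bar K$ gives the backward rule

$$\bar{\mathsf z}\leftarrow\gamma\langle\bar{\mathsf z},\mathsf a\rangle\,\chi.\tag{4}$$

Through $V$, this layer also adds $(\gamma/R)\langle\bar{\mathsf z},\mathbf 1\rangle\mathbf 1/n$ to $\overline{\mathsf{sign}}$, where $\bar{\mathsf z}$ has its old value.

*Digit layer $(t)$.* Let $w:=\lceil\log n\rceil$, and let $t$ be an integer with $0\le t<2^w$. Assign $\mathsf{unit}\leftarrow2^{-w}(\mathsf{unit}-t\cdot\mathsf{sig})$. The backward rule is

$$(\overline{\mathsf{sig}},\ \overline{\mathsf{unit}})\leftarrow(\overline{\mathsf{sig}}-2^{-w}t\,\overline{\mathsf{unit}},\ \ 2^{-w}\,\overline{\mathsf{unit}}).\tag{5}$$

*Idle layer.* There is no assignment.

Each of these layers maps $X$ to $X$. On every input, it copies the data columns and outputs $\mathsf{out}=0$. So the gradients on those columns never affect $\overline{\mathsf{sig}}$ or $\overline{\mathsf{unit}}$.

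At $X$, the entries of $Q,K,V$ lie in $[-1,1]$, and the Jacobian of $\psi_i$ has norm at most $1$. Every column of $W_g$ has $\ell_1$ norm at most $\lambda/2$, so the Jacobian of $g_i$ has norm at most $\lambda$. Any stack of these layers is therefore $\lambda$-bounded.

**Step 3: the model.** Let $L:=\frac1n\sum_p\big(T_m(p,\mathsf{sig})+T_m(p,\mathsf{unit})\big)$. Back-propagation starts from $\overline{\mathsf{sig}}=\overline{\mathsf{unit}}=\mathbf 1/n$. Let $\Gamma\ge2$ be the largest power of two not exceeding $\lambda R/2$. We list the layers from the top down.

1. Use a kernel layer. By Eq. (3), $\overline{\mathsf{sig}}=f^\top\mathbf 1/n$.
2. Use the correlation layers $(\mathsf{sig},\mathsf{flag},1)$ and $(\mathsf{unit},\mathsf{one},1)$. By Eq. (4), $\overline{\mathsf{sig}}=F\chi$ and $\overline{\mathsf{unit}}=\chi$.
3. Use one digit layer for each base-$2^w$ digit of $\widehat F$, most significant first. By Eq. (5), $\overline{\mathsf{sig}}=(F-\widehat F)\chi$.
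4. Use $\lceil s/\log\Gamma\rceil$ correlation layers $(\mathsf{sig},\mathsf{sign},\gamma)$. Their gains $\gamma\le\Gamma$ are powers of two with product $2^s$. By Eq. (4), $\overline{\mathsf{sig}}=2^s(F-\widehat F)\chi$.
5. Fill the remaining positions, including layer $1$, with idle layers.

We need at most $4+\lceil S/w\rceil+\lceil S/\log\Gamma\rceil$ layers. This is at most $m$, because $\log(\lambda R)=O(w)$ and $\lambda R<4\Gamma\le\Gamma^3$. All weights have $O(\log n)$ bits.

Throughout the backward pass, $\overline{\mathsf{sig}}$ and $\overline{\mathsf{unit}}$ have $\ell_1$ norm at most $1$, since $2^s|F-\widehat F|\le1$. The same holds for $\overline{\mathsf{out}}$, which equals $\bar Y_{*,\mathsf{out}}$ of the layer just traversed. Only the two layers in item 2 add to $\overline{\mathsf{sign}}$, since $\langle\chi,\mathbf 1\rangle=0$, and each adds norm at most $1$. All other columns stay zero. Thus $\|G_i\|_1\le5$, and the model is plain.

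**Step 4: refinement.** Since $\partial L/\partial W_{g_1}=X^\top G_1$, we have

$$\frac{\partial L}{\partial W_{g_1}(\mathsf{sign},\mathsf{sig})}=2^s(F-\widehat F).$$

Query this entry and call the answer $z$. Then $\widehat F+2^{-s}z$ is within $2^{-s-2}$ of $F$. Clip it to $[0,1]$ and round it to a nearest multiple of $2^{-s-2}$ in $[0,1)$. The result is within $2^{-s-1}$ of $F$, as the next stage requires. ∎

### C.2 Precision detects a zero inner product

Hopcroft's problem $\mathsf{Hop}(N,k,H)$ gives integer vectors $u_1,\dots,u_N,v_1,\dots,v_N\in[-H,H]^k$. It asks whether $\langle u_i,v_j\rangle=0$ for some $i,j$. Write $Z:=kH^2$.

**Lemma C.2.** Suppose $n\ge2N(2Z+1)$, $d\ge2k+6$ and $R\le d$. There is an integer

$$S=\Theta\big(\log n+R+Z\log(2dH^2/R)\big)\tag{6}$$

such that the following hold whenever $m\ge C(1+S/\log(\lambda R))$.

- $\mathsf{Hop}(N,k,H)$ can be decided with $O(S^2)$ gradient queries. Apart from writing the queries, this takes $\mathrm{poly}(S)$ time.
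- The first $n/2$ rows of each input depend only on the $u_i$. The other rows depend only on the $v_j$ and on $u_1$.

*Proof.* Set $u_p:=u_1$ for $N<p\le n$, and let row $p$ of $x$ be $u_p/H$. Among the last $n/2$ rows, reserve one for each pair $(j,a)\in[N]\times\{0,\dots,2Z\}$. In that row, $y$ equals $av_j/(2ZH)$. The other rows of $y$ are zero.

Put $\tau:=R/(2dZH^2)$ and $z_{pj}:=\langle u_p,v_j\rangle\in[-Z,Z]$. The logit between row $p$ and row $(j,a)$ is $a\tau z_{pj}$. Let $D_p\le ne^R$ be the softmax denominator of row $p$.

For a fixed $a$, flag the rows $(j,a)$ with $j\in[N]$. Lemma C.1 then approximates

$$F_a=\frac1n\sum_{p,j}\frac{e^{a\tau z_{pj}}}{D_p}$$

within $2^{-S}$. The denominators do not depend on $a$. Now define

$$\Pi(t):=\prod_{l\in\mathbb Z,\ 0<|l|\le Z}(t-e^{\tau l})=\sum_{a=0}^{2Z}c_at^a.$$

Since $\Pi(e^{\tau z})=0$ for every nonzero integer $z\in[-Z,Z]$, we get

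$$\Sigma:=\sum_ac_aF_a=\frac{\Pi(1)}n\sum_{(p,j):\,z_{pj}=0}\frac1{D_p}.$$

We have $\tau Z\le1/2$, and $|1-e^t|\ge|t|/2$ for $|t|\le1/2$. Using $Z!\ge(Z/e)^Z$ and $1+e^{1/2}<3$, we obtain

$$|\Pi(1)|\ge(\tau/2)^{2Z}(Z!)^2\ge\Big(\frac R{11dH^2}\Big)^{2Z},\qquad\sum_a|c_a|\le9^Z.$$

Thus $\Sigma=0$ if no inner product vanishes. Otherwise

$$|\Sigma|\ge\zeta:=n^{-2}\,3^{-R}\Big(\frac R{11dH^2}\Big)^{2Z}.$$

Take $S:=\lceil\log(8\cdot9^Z/\zeta)\rceil$. It satisfies Eq. (6) and is at least $Z$. Approximating all the $F_a$ takes $(2Z+1)S=O(S^2)$ queries and changes $\Sigma$ by at most $\zeta/8$.

In $\mathrm{poly}(S)$ time, compute the $c_a$ with total error at most $\zeta/8$. The resulting estimate of $\Sigma$ has error at most $\zeta/4$. Comparing its absolute value with $\zeta/2$ decides the instance. ∎

## D Lower Bounds

For randomized algorithms and protocols, we repeat each query $O(\log n)$ times and take the median. All answers are then correct with high probability.

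### D.1 Reducing the dimension of OV

**Lemma D.1.** Let $s,t$ be integers with $2\le s\le t$ and $st\le D$. An OV instance of dimension $D$ is the disjunction of $2^{O(D\log t/s)}$ instances of $\mathsf{Hop}(n,k,H)$, where $k\le8Ds/t$ and $H=2^{O(t\log t)}$. Each instance can be built in $n\cdot\mathrm{poly}(D)$ time.

*Proof.* Let $p_1,\dots,p_t$ be the first $t$ primes above $s$. They are among the first $2t$ primes, so their product is $W=2^{O(t\log t)}$.

Pad each vector with zeros and cut it into $E:=\lceil D/(st)\rceil\le2D/(st)$ blocks. Cut each block into $t$ pieces of length $s$. For block $e$ of a vector $u$, let $\hat u_e\in\{0,\dots,W-1\}^s$ be congruent to the $j$-th piece modulo $p_j$, for every $j$.

Inner products of pieces lie in $[0,s]$, and $p_j>s$. Hence $u\perp v$ exactly when $W$ divides $\langle\hat u_e,\hat v_e\rangle$ for all $e$. These inner products lie in $[0,sW^2)$.

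Enumerate the tuples $(z_e)_{e\le E}$ of multiples of $W$ in that range. There are $(sW)^E=2^{O(D\log t/s)}$ of them. For each tuple,

$$\sum_e\big(\langle\hat u_e,\hat v_e\rangle-z_e\big)^2=\Big\langle\big((\hat u_e,1)^{\otimes2}\big)_e,\ \big((\hat v_e,-z_e)^{\otimes2}\big)_e\Big\rangle.$$

This vanishes for some tuple exactly when $u\perp v$. The vectors on the right have dimension $E(s+1)^2\le8Ds/t$ and entries at most $H:=s^2W^4$ in absolute value. ∎

### D.2 Time lower bounds

Take an OV instance with $n$ vectors per list and $D=c\log n$. We may assume that $n$ is even. Apply Lemma D.1, with $s$ and $t$ chosen below.

In each resulting instance, split both lists into groups of size $N:=\lfloor n/(4Z+2)\rfloor$, repeating vectors to fill the last group. Apply Lemma C.2 to each of the $O(Z^2)$ pairs of groups.

In both cases below, $Z$ and $S$ are $n^{o(1)}$. Each query takes $n^{1+o(1)}$ time to write. An $O(n^\rho)$-time gradient algorithm therefore solves OV in time

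$$2^{O(D\log t/s)}\cdot n^{\rho+o(1)}.\tag{7}$$

It remains to choose $s$ and $t$ and to check the conditions of Lemma C.2.

**Proof of Theorem 4.2, Part 2.** Take $t=s^2$ for a large constant $s$. Then $k\le8D/s$, so $2k+6\le d$. The first factor in Eq. (7) is at most $n^{\delta/2}$. Also $R\le d$ for large $n$.

We have $H=O(1)$ and $Z=O(\log n)$, so Eq. (6) gives $S=O(\Lambda\log n)$. Note that $m^*=\Omega(\Lambda)\to\infty$. The required depth is thus $O(1+m^*)=O(m^*)$, which is less than $m$ for large $n$. ∎

**Proof of Theorem 4.3, Part 2.** Let $R=1$ and $\lambda=4$. Fix an integer $q$ with $2/(q+1)<\eta$. Put $s:=\lfloor(\log m)^{1/(q+1)}\rfloor$ and $t:=s^q$.

Then $s\to\infty$ and $st\le\log m\le D$, so the first factor in Eq. (7) is $n^{o(1)}$. Moreover,

$$k=O\Big(\frac{\log n}{(\log m)^{1-2/(q+1)}}\Big)=o(d),\qquad H=2^{O(t\log t)}=m^{o(1)}.$$

Since $d\ge\log^\eta n\to\infty$, we have $2k+6\le d$ for large $n$. Finally, Eq. (6) gives

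$$S\le m^{o(1)}\log n\le m^{1/(1+\eta)+o(1)}=o(m),$$

where the second step uses $m\ge\log^{1+\eta}n$. So the depth suffices. ∎

### D.3 Communication lower bound

**Proof of Theorem 4.2, Part 3.** Let Alice hold $\mathcal A\subseteq[N]$ and Bob hold $\mathcal B\subseteq[N]$, where $N\le n$. Alice's $i$-th number is $i$ if $i\in\mathcal A$, and $0$ otherwise. Bob's $j$-th number is $j$ if $j\in\mathcal B$, and $N+1$ otherwise. The sets intersect exactly when the two lists share a number.

Write the numbers in a constant base $t\ge2$. Alice encodes a digit $a$ as $(a^2,a,1)$, and Bob encodes a digit $a'$ as $(1,-2a',a'^2)$. The inner product is $(a-a')^2$. Concatenating over the digits gives an equivalent instance of $\mathsf{Hop}(N,k,t^2)$ with $k=3\lceil\log_t(N+2)\rceil$. Choose $t$ so large that $2k+6\le d$. Then $Z=O(\log N)$.

Alice sends $u_1$ to Bob. By Lemma C.2, each party can now build its half of every query. After each answer, Bob sends Alice the new estimate $\widehat F$, which determines the next weights.

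Here $S=\mathrm{polylog}(n)$. So a split-sequence protocol of cost $\mathcal C$ decides intersection with $(\mathcal C+1)\,\mathrm{polylog}(n)$ bits. By Fact 3.5, $\mathcal C\ge N/\mathrm{polylog}(n)-1$, provided the conditions of Lemma C.2 hold. We check them in the two cases.

- **Case $m=\omega(m^*)$.** Take $N=\lfloor n/\log^2n\rfloor$. Then $2N(2Z+1)\le n$ and $S=O(\Lambda\log n)$. The required depth is $O(m^*)$, so $\mathcal C\ge n/\mathrm{polylog}(n)$.
- **Case $m\ge c_1m^*$ for a constant $c_1>0$.** Take $N=\lfloor n^\alpha\rfloor$ with a constant $\alpha\in(0,1)$. For large $n$, we have $2N(2Z+1)\le n$ and $S=O(\log n+\alpha\Lambda\log n)$, with a hidden constant independent of $\alpha$. The required depth is $O\big(1+(\alpha+1/\Lambda)m^*\big)$. Both $\Lambda$ and $m^*$ diverge, so this is at most $c_1m^*$ for small $\alpha$ and large $n$. Hence $\mathcal C\ge n^{\Omega(1)}$. ∎
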